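\documentclass[aps,nofootinbib,tightenlines,10pt]{revtex4}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\NS}{\mathrm{NS}}

\begin{document}

\title{Entanglement and Feedback Do Not Always Attain\\ the Non-Signalling Exponent of State Redistribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
George, Berta and Tomamichel [arXiv:2612.34883] determined the strong converse exponent of quantum state redistribution with non-signalling assistance and free feedback, and asked whether shared entanglement always attains the same exponent. We show that it does not, however many rounds are used. For suitable finite-dimensional sources and rates, the non-signalling exponent is arbitrarily small while the entanglement-assisted exponent is arbitrarily large. The reason is a gap in asymptotic communication rates: an explicit recovery problem, in which each party holds two qubits, costs $\log(3/2)$ bits per copy with non-signalling assistance and strictly more with entanglement. We derive this from an exact single-copy formula, valid for a class of phase transformations, for the largest rate at which every transmitted bit asymptotically doubles the fidelity of recovery.
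\end{abstract}

\maketitle

\section{Introduction}

The fidelity of recovery (FoR) of a state $\rho_{RB'}$ from a state $\sigma_{RB}$ is
\begin{align}
F(\rho_{RB'}\|\sigma_{RB}):=\max_{\Gamma_{B\to B'}}F\big(\rho_{RB'},\Gamma_{B\to B'}(\sigma_{RB})\big)\,,
\end{align}
where $\Gamma$ ranges over quantum channels and $F(\cdot,\cdot)$ is the squared Uhlmann fidelity. If $\sigma$ is a marginal of $\rho$, this is the quantity that enters the Fawzi-Renner bound on the conditional quantum mutual information (CQMI)~\cite{fr,sw}. The general form is due to Berta and Tomamichel, who proved that it is multiplicative~\cite{bt}.

The FoR is the zero-communication case of the following task. Alice, Bob and an inaccessible reference $R$ share a pure state $\psi$, which is to be turned into a pure state $\phi$. Classical messages from Bob to Alice (feedback) are free. Alice may send $m$ classical bits in total, spread over any number of rounds. We write $F^{\EA}_m(\psi\to\phi)$ for the optimal fidelity with arbitrary shared entanglement, and $F^{\NS}_m(\psi\to\phi)$ for the optimal fidelity with quantum non-signalling boxes.\footnote{All systems are finite-dimensional, with no bound on the dimension of those used by a protocol. Logarithms are to base two.} In both models the strong converse exponent at rate $r\geq0$ is
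\begin{align}
E(r):=\liminf_{n\to\infty}-\frac1n\log F_{\lfloor nr\rfloor}\big(\psi^{\otimes n}\to\phi^{\otimes n}\big)\,.
\end{align}
For $m=0$ both fidelities equal the FoR of the marginals on $R$ and Bob's system, by Uhlmann's theorem. We denote this value by $F_0$. Bob can guess Alice's bits, so each of them at most doubles the fidelity. Multiplicativity then gives the \emph{guessing bound}
\begin{align}\label{eq:guess}
E^{\EA}(r)\geq E^{\NS}(r)\geq-\log F_0-r\,.
\end{align}
This argument underlies the operational proofs of the Fawzi-Renner bound in~\cite{bhos,bt}.

Quantum state redistribution~\cite{dy} is the case in which $\phi$ is the state $\psi_{RABC}$ with the system $C$ moved from Alice to Bob. For this task George, Berta and Tomamichel recently computed $E^{\NS}(r)$ at all rates~\cite{gbt}.\footnote{Independent work of Singh and Wilde on the strong converse exponent of state redistribution is reported in~\cite{split}.} Their answer is given by a family of R\'enyi CQMIs that interpolates between $-\log F_0$ and the CQMI. They showed that entanglement attains this exponent for state merging and state splitting, and that for other sources feedback can strictly improve on one-way protocols. They left open whether $E^{\EA}=E^{\NS}$ for every source.

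The difficulty is that a protocol for $n$ copies may use a number of rounds proportional to $n$. The factorization norm bound of communication complexity~\cite{ls} tolerates this, but for the problems considered here it holds for non-signalling protocols too. The single-instance lower bounds of~\cite{abt,sdw} go beyond that method, but rest on information estimates that weaken as the number of rounds grows. The known power of non-signalling boxes for computing classical functions~\cite{vandam} does not decide the question either, since a pure target forbids the parties to keep records of the computation.

In this paper we answer the question in the negative. We represent the strategies of the two parties as vectors and embed every such vector in an analytic family whose estimates do not depend on the number of rounds (Section~\ref{sec:vectors}). We then consider phase transformations built from two rank-one measurements with outcomes $X$ and $Y$. For these we prove that entanglement attains the guessing bound exactly up to the rate
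\begin{align}\label{eq:kappa-intro}
\kappa=\sup\sum_{j\text{ even}}\Big(I(X\!:\!M_j|M_{<j})-I(Y\!:\!M_j|M_{<j})\Big)\,,
\end{align}
where $M_1,M_2,\ldots$ jointly purify the measured system and the distributions of $X$ and $Y$ are fixed (Section~\ref{sec:critical}). For two antipodal tetrahedral measurements on a qubit we find $\kappa\leq\log e-1\approx0.443$. Non-signalling assistance attains the guessing bound up to the rate $\log(3/2)\approx0.585$, where the fidelity reaches one. The two resources therefore lead to different asymptotic communication costs (Section~\ref{sec:gap}). Finally, we embed this transformation into state redistribution (Section~\ref{sec:qsr}). For every $\eta>0$ we obtain a source and a rate with
\begin{align}
E^{\NS}(r)\leq\eta\quad\text{and}\quad E^{\EA}(r)\geq1/\eta\,.
\end{align}

\section{Protocols as Vectors}\label{sec:vectors}

Let $\cW_m$ be the set of all products of local contractions, transfers of registers from Bob to Alice, and at most $m$ coherent bits $|i\rangle_A\mapsto|i\rangle_A|i\rangle_B$ with $i\in\{0,1\}$~\cite{harrow}. Then
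\begin{align}\label{eq:amplitude}
F_m^{\EA}(\psi\to\phi)=\sup_{W\in\cW_m}|\langle\phi|W|\psi\rangle|^2\,.
\end{align}
To see this, purify all local operations of a protocol and let Alice keep a copy of each bit she sends. The shared entangled state can be prepared by Bob and distributed by a transfer. The root fidelity is the overlap of the final vector with $|\phi\rangle|\gamma\rangle$ for some unit vector $\gamma$ on the discarded registers. Bob transfers his discarded registers and Alice applies $\langle\gamma|$, which gives the operator $W$. Conversely, every contraction is a Kraus operator of a channel, transfers can be teleported, and a coherent bit can be implemented with one classical bit and one ebit.

Fix an odd number $\ell$ and a space $H=M_1\otimes\cdots\otimes M_\ell$ with a product basis $|i_1\ldots i_\ell\rangle$. We call a family of matrices $(K_i)_i$ \emph{sending} if $\sum_iK_i^\dagger K_i\leq1$ and \emph{receiving} if $\sum_iK_iK_i^\dagger\leq1$. Consider vectors in $H$ with components
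\begin{align}\label{eq:mps}
K^\ell_{i_\ell}\cdots K^2_{i_2}K^1_{i_1}\,,
\end{align}
where the first matrix has one column and the last has one row. Let $\cA$ consist of those vectors for which the odd families are receiving and the even families are sending. Define $\cB$ with the two roles exchanged. Both sets are invariant under complex conjugation. If one of the families $(A_i)$, $(B_i)$ is sending and the other is receiving, then $\sum_iA_i\otimes B_i$ is the product of a row contraction and a column contraction. Hence
\begin{align}\label{eq:pairing}
|\langle a|b\rangle|\leq1\quad\text{for all }a\in\cA,\ b\in\cB\,.
\end{align}

\begin{lemma}\label{lem:normal}
Let $W\in\cW_m$ map a pair of registers with bases $|x\rangle_A$ and $|y\rangle_B$ to itself. Then there are a space $H$ as above and vectors $a_x\in\cA$, $b_y\in\cB$ with
\begin{align}
\overline{\langle xy|W|xy\rangle}=\langle a_x|b_y\rangle\,,\qquad\|a_x\|^2\leq1\,,\qquad\|b_y\|^2\leq2^m\,.
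\end{align}
\end{lemma}

\begin{proof}
Write $W=W_\ell\cdots W_1$ with $W_j=\sum_iA^j_i\otimes B^j_i$, where the even factors are the coherent bits and the odd factors lie in $\cW_0$. For odd $j$ the index $i$ labels a basis of all transferred registers, so $(A^j_i)$ is receiving and $(B^j_i)$ is sending. For even $j$ we have $A^j_i=1\otimes|i\rangle\langle i|$, which is both sending and receiving, and $B^j_i=1\otimes|i\rangle$, which is receiving and satisfies $\sum_iB_i^{j\dagger}B^j_i=2$. Let $a_x$ have the components $\langle x|A^\ell_{i_\ell}\cdots A^1_{i_1}|x\rangle$ and let $\bar b_y$ have the components $\langle y|B^\ell_{i_\ell}\cdots B^1_{i_1}|y\rangle$. The norm bounds follow by summing the squared components one index at a time, starting from $i_1$ for $a_x$ and from $i_\ell$ for $b_y$.
\end{proof}

We now connect an arbitrary vector to the sets $\cA$ and $\cB$. For nonzero $v\in H$, let $\rho_j$ be the marginal of the normalized state on $M_{\leq j}=M_1\cdots M_j$, with $\rho_0=1$. Taking powers on supports, define
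\begin{align}\label{eq:family}
v(z):=\rho_1^{z/2}\,\rho_2^{-z/2}\,\rho_3^{z/2}\cdots\rho_{\ell-1}^{-z/2}\,v\,,
\end{align}
and put $v(z)=0$ if $v=0$. We have $v(0)=v$. The map $v\mapsto v(z)$ is nonlinear but commutes with multiplication by complex numbers. The function
\begin{align}
f_{w,v}(z):=\langle w(-\bar z)|v(z)\rangle
\end{align}
is entire, and bounded on the strip $|\re z|\leq1$.

In Vidal's canonical form of a matrix product state~\cite{vidal}, the map~\eqref{eq:family} raises the Schmidt coefficients of successive cuts alternately to the powers $1+z$ and $1-z$. It is modelled on the Mazur maps of complex interpolation theory~\cite{daher} and on Pisier's interpolation of Haagerup tensor products~\cite{pisier}. We prove the properties we need directly.

\begin{lemma}\label{lem:family}
For all $v,w\in H$ the following hold.
\begin{enumerate}
\item[(i)] If $\|v\|=1$, then $v(z)\in\cB$ for $\re z=1$, $v(z)\in\cA$ for $\re z=-1$, and $\|v(z)\|=1$ for $\re z=0$.
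\item[(ii)] $|f_{w,v}(z)|\leq\|w\|\|v\|$ and $f_{v,v}(z)=\|v\|^2$ for $|\re z|\leq1$.
\item[(iii)] $\|v(it)-w(it)\|^2\leq3\|v-w\|^2$ for real $|t|\leq\frac12$.
\item[(iv)] For every $\eps\in(-1,1)$, the map $v\mapsto v(\eps)$ is onto $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For complex numbers $\tau_1,\ldots,\tau_\ell$ put
\begin{align}
K^j_i:=\rho_j^{\tau_j/2}\big(\rho_{j-1}^{-\tau_j/2}\otimes|i\rangle\big)\,.
\end{align}
If $\tau_j-\tau_{j+1}=(-1)^{j-1}\bar z$ for all $j<\ell$, then the complex conjugate of $v(z)$ has the components $\langle v|K^\ell_{i_\ell}\cdots K^1_{i_1}$. Let $P_j$ be the support projector of $\rho_j$, so that $P_j\leq P_{j-1}\otimes1$. If $\re\tau_j=1$, then $\sum_iK_i^{j\dagger}K_i^j=P_{j-1}$ and the family is sending.\footnote{In this case the $K^j_i$ are the Kraus operators of a rotated Petz recovery map~\cite{wilde}.} If $\re\tau_j=0$, then $\sum_iK_i^jK_i^{j\dagger}=\sum_iK_i^jP_{j-1}K_i^{j\dagger}=P_j$ and the family is receiving.

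For $\re z\in\{0,1\}$ take $\tau_j=\bar z$ for odd $j$ and $\tau_j=0$ for even $j$. This gives $v(z)\in\cB$ when $\re z=1$, and $\|v(z)\|^2=\langle v|P_\ell|v\rangle=1$ when $\re z=0$. For $\re z=-1$ take $\tau_j=0$ for odd $j$ and $\tau_j=-\bar z$ for even $j$.

(ii) The bound holds on both boundary lines by (i) and~\eqref{eq:pairing}, and hence on the strip by the three lines theorem. By (i) the entire function $f_{v,v}$ equals $\|v\|^2$ on the imaginary axis, so it is constant.

(iii) By (ii) the function $\|v\|^2+\|w\|^2-2\re f_{w,v}(z)$ is non-negative and harmonic on the unit disc. At $z=it$ it equals $\|v(it)-w(it)\|^2$. The claim is Harnack's inequality.

(iv) The components of vectors in $\cA\cup\cB$ have modulus at most one. By (i) and the three lines theorem, the same holds for $v(z)$ throughout the strip when $\|v\|=1$. If unit vectors $v_k$ converge to $v$, then $v_k(z)\to v(z)$ on a segment by (iii), and thus locally uniformly in the open strip by Vitali's theorem. Moreover, $v(z)\neq0$ by (ii). It follows that $v\mapsto v(\eps)/\|v(\eps)\|$ is a continuous map of the unit sphere which is homotopic to the identity. Such a map has degree one and is therefore onto. Homogeneity completes the proof.
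\end{proof}

For $\eps\in(-1,1)$ we define
\begin{align}
\|u\|_\eps:=\sup_{\|w\|=1}|\langle w(-\eps)|u\rangle|\,.
\end{align}
Parts (ii) and (iv) of Lemma~\ref{lem:family} give
\begin{align}\label{eq:holder}
\|v(\eps)\|_\eps=\|v\|\quad\text{and}\quad|\langle u'|u\rangle|\leq\|u'\|_{-\eps}\|u\|_\eps\,.
\end{align}
For $0\leq\eps<1$, $a\in\cA$ and $b\in\cB$ we also have
\begin{align}\label{eq:cost}
\|a\|_{-\eps}\leq\|a\|^{1-\eps}\quad\text{and}\quad\|b\|_\eps\leq\|b\|^{1-\eps}\,.
\end{align}
Indeed, for a unit vector $w$ the function $\langle w(-\bar z)|b\rangle$ is bounded by $\|b\|$ on $\re z=0$ and by one on $\re z=1$, so the three lines theorem applies. The same argument works for $\langle a|w(z)\rangle$.

\section{The Guessing Bound is Tight up to a Critical Rate}\label{sec:critical}

\begin{definition}\label{def:phase}
Let $\{p_x,\alpha_x\}$ and $\{q_y,\beta_y\}$ be finite ensembles of unit vectors in $V=\mathbb{C}^d$ with positive probabilities, each averaging to the maximally mixed state $\pi$. Put $Z=\sum_{x,y}p_xq_y|\langle\alpha_x|\beta_y\rangle|$ and $\mu_{xy}=p_xq_y|\langle\alpha_x|\beta_y\rangle|/Z$. The associated phase transformation is $\psi\to\phi$, where
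\begin{align}
|\psi\rangle=\sum_{x,y}\sqrt{\mu_{xy}}\,|xy\rangle_R|x\rangle_A|y\rangle_B\,,\qquad
|\phi\rangle=\sum_{x,y}\sqrt{\mu_{xy}}\,\frac{\langle\alpha_x|\beta_y\rangle}{|\langle\alpha_x|\beta_y\rangle|}\,|xy\rangle_R|x\rangle_A|y\rangle_B\,,
\end{align}
and terms with $\mu_{xy}=0$ are omitted.
\end{definition}

The ensembles define two measurements on $V$, described by the isometries
\begin{align}
\mathsf{A}=\sum_x\sqrt{dp_x}\,|x\rangle\langle\alpha_x|\quad\text{and}\quad\mathsf{B}=\sum_y\sqrt{dq_y}\,|y\rangle\langle\beta_y|\,.
\end{align}
Let $T=\mathsf{A}\mathsf{B}^\dagger$, which has operator norm one. If $W$ acts on $n$ copies and $\overline{\langle xy|W|xy\rangle}=\langle a_x|b_y\rangle$, then
\begin{align}\label{eq:value}
\big|\langle\phi^{\otimes n}|W|\psi^{\otimes n}\rangle\big|=(dZ)^{-n}\,\Big|\sum_{x,y}(T^{\otimes n})_{xy}\sqrt{p_xq_y}\,\langle a_x|b_y\rangle\Big|\,.
\end{align}
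Here $x$ and $y$ are strings and $p_x,q_y$ are product probabilities. Lemma~\ref{lem:normal} gives $F_0\leq(dZ)^{-2}$. Equality is attained if Bob sends $\beta_y$ and Alice applies $\langle\alpha_x|$, that is, by
\begin{align}\label{eq:wstar}
W_*=\sum_{x,y}\langle\alpha_x|\beta_y\rangle\,|xy\rangle\langle xy|\in\cW_0\,.
\end{align}

Now let $g$ be a unit vector in $V\otimes M_1\otimes\cdots\otimes M_\ell$, with $\ell$ odd. Measuring $V$ with $\mathsf{A}$ gives an outcome $X$ with distribution $p^g$. Measuring it with $\mathsf{B}$ instead gives an outcome $Y$ with distribution $q^g$. The precise form of~\eqref{eq:kappa-intro} is
\begin{align}\label{eq:kappa}
\Delta(g):=\sum_{j\text{ even}}\Big(I(X\!:\!M_j|M_{<j})-I(Y\!:\!M_j|M_{<j})\Big)\,,\qquad
\kappa:=\sup\big\{\Delta(g):p^g=p,\ q^g=q\big\}\,.
\end{align}
The supremum includes $\ell$ and the dimensions of the $M_j$. The chain rule bounds $|\Delta(g)|$ in terms of the numbers of outcomes, and the choice $\ell=1$ shows that $\kappa\geq0$.

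\begin{theorem}\label{thm:critical}
For a phase transformation we have $E^{\EA}(r)=-\log F_0-r$ if and only if $r\leq\kappa$. Moreover, for every $\kappa'>\kappa$ there is an $\eps\in(0,1)$ such that, for all $n$ and $m$,
\begin{align}\label{eq:converse}
F^{\EA}_m\big(\psi^{\otimes n}\to\phi^{\otimes n}\big)\leq F_0^n\cdot2^{(1-\eps)m+\eps n\kappa'}\,.
\end{align}
\end{theorem}

We first prove~\eqref{eq:converse}. It gives the ``only if'' part, since for $r>\kappa$ we can take $\kappa<\kappa'<r$. The proof differentiates an operator norm along the scale $\|\cdot\|_\eps$ at $\eps=0$, an idea that goes back to Rochberg and Weiss~\cite{rw} and Kalton~\cite{kalton}.

\begin{proof}[Proof of~\eqref{eq:converse}]
We start by removing the constraint in~\eqref{eq:kappa}. Given $g_1$ and $g_2$, pad them so that they live on the same space with $\ell\geq3$. Form $g=\sqrt{t}\,g_1\otimes|11\rangle+\sqrt{1-t}\,g_2\otimes|22\rangle$, with one flag added to $M_1$ and the other to $M_\ell$. In every term of $\Delta(g)$ the first flag is a classical conditioning variable. Hence $(\Delta(g),p^g,q^g)$ is the corresponding convex combination, and the supremum of $\Delta(g)$ at fixed $(p^g,q^g)$ is a bounded concave function. Its domain is a linear image of the state space of $V$. The point $(p,q)$ is the image of $\pi$ and so lies in the relative interior. A supergradient at this point gives real numbers $\lambda_x,\nu_y$ with
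\begin{align}\label{eq:lagrange}
\sum_xp_x\lambda_x=\sum_yq_y\nu_y=0\quad\text{and}\quad\Delta(g)-\sum_xp^g_x\lambda_x-\sum_yq^g_y\nu_y\leq\kappa\quad\text{for all }g\,.
\end{align}

Put $T_{xy}(z)=2^{-z(\lambda_x+\nu_y)/2}\,T_{xy}$. For families $w=(w_x)$ and $v=(v_y)$ in a space $H$, with $\sum_x\|w_x\|^2\leq1$ and $\sum_y\|v_y\|^2\leq1$, consider
\begin{align}
h(z):=\sum_{x,y}T_{xy}(z)\,f_{w_x,v_y}(z)\,.
\end{align}
Let $N(\eps)$ be the supremum of $|h(\eps)|$ over all $H$, $w$ and $v$. We claim that, as $\eps\downarrow0$,
\begin{align}\label{eq:first-order}
N(\eps)\leq1+\frac{\ln2}{2}\,\kappa\eps+O(\eps^{5/4})\,.
\end{align}
All implied constants in this proof depend only on the two ensembles. In particular, they are independent of $H$.

By Lemma~\ref{lem:family}(ii) we have $h=O(1)$ on the unit disc. Cauchy's estimates then give $h'(0)=O(1)$ and
\begin{align}\label{eq:taylor}
h(z)=h(0)+zh'(0)+O(|z|^2)\quad\text{for }|z|\leq\tfrac12\,.
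\end{align}
Since $\kappa\geq0$, we may assume $|h(\eps)|\geq1$, and after multiplying $v$ by a phase that $h(\eps)\geq1$. Regarding $w$ and $v$ as the vectors $\sum_x|x\rangle\otimes w_x$ and $\sum_y|y\rangle\otimes v_y$, we obtain
\begin{align}
1\geq\re h(0)=\re\langle w|\mathsf{A}\mathsf{B}^\dagger|v\rangle\geq1-O(\eps)\,.
\end{align}
Let $g\in V\otimes H$ be the normalization of $\mathsf{B}^\dagger v$, and put $\tilde w=\mathsf{A}g$ and $\tilde v=\mathsf{B}g$. Both $\re\langle w|\tilde w\rangle$ and $\re\langle v|\tilde v\rangle$ are at least $1-O(\eps)$, so $\|w-\tilde w\|$ and $\|v-\tilde v\|$ are $O(\sqrt\eps)$.

Let $\tilde h$ be the function associated with $\tilde w$ and $\tilde v$. On the imaginary axis $f_{w_x,v_y}(it)=\langle w_x(it)|v_y(it)\rangle$, and the matrix $T(it)$ has norm one. Parts (i) and (iii) of Lemma~\ref{lem:family} therefore give $h(it)-\tilde h(it)=O(\sqrt\eps)$ for $|t|\leq\frac12$. Applying~\eqref{eq:taylor} to both functions at $z=i\eps^{1/4}$ yields
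\begin{align}\label{eq:derivatives}
h'(0)=\tilde h'(0)+O(\eps^{1/4})\,.
\end{align}

It remains to compute $\tilde h'(0)$. For any nonzero $u\in H$, differentiating~\eqref{eq:family} gives
\begin{align}
\langle u|u'(0)\rangle=\frac{\ln2}{2}\,\|u\|^2\sum_{j\text{ even}}H(M_j|M_{<j})_u\,,
\end{align}
where the entropies refer to the normalized state. The vectors $\tilde w_x$ and $\tilde v_y$ are the unnormalized post-measurement states of $g$, with squared norms $p^g_x$ and $q^g_y$. Using $T\tilde v=\tilde w$ and $T^\dagger\tilde w=\tilde v$, we find
\begin{align}
\tilde h'(0)&=\sum_y\langle\tilde v_y|\tilde v_y'(0)\rangle-\sum_x\langle\tilde w_x'(0)|\tilde w_x\rangle-\frac{\ln2}{2}\Big(\sum_xp^g_x\lambda_x+\sum_yq^g_y\nu_y\Big)\\
&=\frac{\ln2}{2}\Big(\sum_{j\text{ even}}\big(H(M_j|M_{<j}Y)-H(M_j|M_{<j}X)\big)-\sum_xp^g_x\lambda_x-\sum_yq^g_y\nu_y\Big)\,.
\end{align}
The sum over $j$ equals $\Delta(g)$, so $\tilde h'(0)\leq\frac{\ln2}{2}\kappa$ by~\eqref{eq:lagrange}. Together with~\eqref{eq:taylor}, \eqref{eq:derivatives} and $\re h(0)\leq1$, this proves~\eqref{eq:first-order}.

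We now pass to $n$ copies. By Lemma~\ref{lem:family}(iv) and~\eqref{eq:holder}, any family $(u_y)$ in $H$ can be written as $u_y=v_y(\eps)$ with $\|v_y\|=\|u_y\|_\eps$. The definitions of $\|\cdot\|_\eps$ and $N(\eps)$ then give
\begin{align}
\sum_x\Big\|\sum_yT_{xy}(\eps)\,u_y\Big\|_\eps^2\leq N(\eps)^2\sum_y\|u_y\|_\eps^2\,.
\end{align}
Applying this to one coordinate at a time, in the same space $H$, gives the corresponding inequality for $T(\eps)^{\otimes n}$ with constant $N(\eps)^{2n}$. For $W\in\cW_m$, the vectors of Lemma~\ref{lem:normal} satisfy $\|a_x\|_{-\eps}\leq1$ and $\|b_y\|_\eps^2\leq2^{(1-\eps)m}$ by~\eqref{eq:cost}. We substitute $T_{xy}=2^{\eps\lambda_x/2}\,T_{xy}(\eps)\,2^{\eps\nu_y/2}$ in~\eqref{eq:value} and use~\eqref{eq:holder} and the Cauchy-Schwarz inequality. The result is
\begin{align}
\big|\langle\phi^{\otimes n}|W|\psi^{\otimes n}\rangle\big|^2\leq F_0^n\cdot2^{(1-\eps)m}\Big(N(\eps)^2\sum_xp_x2^{\eps\lambda_x}\sum_yq_y2^{\eps\nu_y}\Big)^n\,.
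\end{align}
By~\eqref{eq:lagrange} and~\eqref{eq:first-order}, the bracket is at most $1+\eps\kappa\ln2+O(\eps^{5/4})$. This is at most $2^{\eps\kappa'}$ for small enough $\eps$.
\end{proof}

For the other direction we turn a vector $g$ into a protocol. The Gaussian code used for Alice's messages is a variant of the rounding argument behind the non-commutative Grothendieck inequalities~\cite{haagerup,hm}.

\begin{proof}[Proof of the ``if'' part of Theorem~\ref{thm:critical}]
The case $r=0$ is covered by $W_*^{\otimes n}$. By~\eqref{eq:guess} and monotonicity in $r$, it then suffices to prove $E^{\EA}(r)\leq-\log F_0-r$ for $r<\kappa$. Fix $g$ with $p^g=p$, $q^g=q$ and $\Delta(g)>r$. For strings $x,y$ of length $n$, define unit vectors in $M_1^{\otimes n}\otimes\cdots\otimes M_\ell^{\otimes n}$ by
\begin{align}
(\mathsf{A}g)^{\otimes n}=\sum_x\sqrt{p_x}\,|x\rangle\otimes w_x\quad\text{and}\quad(\mathsf{B}g)^{\otimes n}=\sum_y\sqrt{q_y}\,|y\rangle\otimes v_y\,.
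\end{align}
For $a_x=w_x$ and $b_y=v_y$, the sum in~\eqref{eq:value} equals one.

Let $\rho_j$ be the marginal of $w_x$ on $M_{\leq j}^{\otimes n}$. Let $\Pi_j$ project onto its eigenvalues whose logarithms lie within $n^{2/3}$ of $-nH(M_{\leq j}|X)$, and put $a_x=\Pi_1\cdots\Pi_\ell w_x$. Then $\|a_x-w_x\|\leq\sum_j\|(1-\Pi_j)w_x\|$, so $\sum_xp_x\|a_x-w_x\|^2\to0$ by Chebyshev's inequality. Define $b_y$ from $v_y$ in the same way, with $Y$ in place of $X$. Since $\|T^{\otimes n}\|=1$, the sum in~\eqref{eq:value} is now $1-o(1)$.

The complex conjugate of $a_x$ has the components $\langle w_x|K^\ell_{i_\ell}\cdots K^1_{i_1}$, where $K^j_i=\Pi_j(\Pi_{j-1}\otimes|i\rangle)$. These families are receiving. The eigenvalue bounds and $\tr_{M_j^{\otimes n}}\rho_j=\rho_{j-1}$ give
\begin{align}
\sum_iK_i^{j\dagger}K_i^j=\Pi_{j-1}\big(\tr_{M_j^{\otimes n}}\Pi_j\big)\Pi_{j-1}\leq s_j:=2^{nH(M_j|M_{<j}X)+2n^{2/3}}\,.
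\end{align}
The same holds for $b_y$ with $t_j:=2^{nH(M_j|M_{<j}Y)+2n^{2/3}}$. Control these matrices on $x$ and $y$, conjugate those of Alice, and absorb the final bras in the last step. We obtain operators $W_j=\sum_iA_i^j\otimes B_i^j$ in which both families are receiving, and
\begin{align}\label{eq:steps}
\sum_iA_i^{j\dagger}A_i^j\leq s_j\,,\qquad\sum_iB_i^{j\dagger}B_i^j\leq t_j\,,\qquad\big|\langle\phi^{\otimes n}|W_\ell\cdots W_1|\psi^{\otimes n}\rangle\big|^2=(1-o(1))F_0^n\,.
\end{align}
Note that $\prod_jt_j=2^{o(n)}$, because $H(M_{\leq\ell}|Y)=0$, and that $\sum_{j\text{ even}}\log(t_j/s_j)=n\Delta(g)$. For large $n$ we can therefore split $m=\lfloor nr\rfloor$ into integers $m_j\geq0$ such that $2^{m_j}\leq t_j/s_j$ whenever $m_j>0$.

If $m_j=0$, we use the fact that $t_j^{-1/2}W_j\in\cW_0$. If $m_j>0$, put $L=2^{m_j}$ and choose positive integers $c,c'=2^{O(n)}$ with $c't_j\leq c\leq2c't_j$. Let $G_{il}$, for $l=1,\ldots,L$, be $c'\times c$ matrices with independent real standard Gaussian entries, and set
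\begin{align}
V_A=\sum_{i,l}A^j_i\otimes G_{il}\otimes|l\rangle\quad\text{and}\quad V_B=\sum_{i,l}B^j_i\otimes G_{il}\otimes|l\rangle\langle l|\,.
\end{align}
By~\eqref{eq:steps}, the expectations of $V_A^\dagger V_A$, $V_AV_A^\dagger$, $V_B^\dagger V_B$ and $V_BV_B^\dagger$ are at most $Lc's_j$, $c$, $c't_j$ and $c$, respectively. All four numbers are at most $c$. A $d_1\times d_2$ matrix Gaussian series with these variance bounds has mean squared norm at most $2c(1+\ln(d_1+d_2))$~\cite[Section 4.1]{tropp}. Hence $\mathbb{E}\,\|V_A\|\|V_B\|=O(nc)$.

The parties start with a maximally entangled state of rank $c$. Alice applies $V_A$ and sends $l$ with $m_j$ coherent bits, and Bob applies $V_B$. Bob then transfers his auxiliary registers, and Alice projects onto the maximally entangled states of ranks $c'$ and $L$. The resulting operator is
\begin{align}
\widehat W_j=\frac{1}{\sqrt{Lcc'}}\sum_{l,i,i'}\tr\big[G_{il}G_{i'l}^T\big]\,A^j_i\otimes B^j_{i'}\in\|V_A\|\|V_B\|\cdot\cW_{m_j}\,,\qquad\mathbb{E}\,\widehat W_j=\sqrt{Lcc'}\,W_j\,.
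\end{align}
Here $\sqrt{Lcc'}\geq c\sqrt{L/(2t_j)}$. We choose the Gaussian matrices independently for different $j$, apply~\eqref{eq:amplitude} to the product of all steps, and take expectations. With~\eqref{eq:steps} this gives
\begin{align}
F_m^{\EA}\big(\psi^{\otimes n}\to\phi^{\otimes n}\big)\geq n^{-O(1)}\,F_0^n\prod_j\frac{2^{m_j}}{t_j}=F_0^n\cdot2^{m-o(n)}\,,
\end{align}
as required.
\end{proof}

\section{A Gap between the Asymptotic Rates}\label{sec:gap}

Let $\beta_1,\ldots,\beta_4$ be qubit states whose Bloch vectors form a regular tetrahedron, let $\alpha_x$ be orthogonal to $\beta_x$, and let $p$ and $q$ be uniform. We call the associated phase transformation \emph{tetrahedral}. We have $|\langle\alpha_x|\beta_y\rangle|^2=2/3$ for $x\neq y$, so $\mu$ is uniform on these twelve pairs and
\begin{align}\label{eq:tetra}
F_0=\frac23\,,\qquad\|W_*\|^2=\frac23\,,\qquad W_*|\psi\rangle=\sqrt{\frac23}\,|\phi\rangle\,.
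\end{align}

To bound $\kappa$ we use Frenkel's integral formula~\cite{frenkel}. For states $\rho$ and $\sigma$ with the support of $\rho$ contained in that of $\sigma$, it reads
\begin{align}\label{eq:frenkel}
D(\rho\|\sigma)=\log e\int_{-\infty}^{\infty}\frac{\mathrm{d}u}{u^2|1-u|}\,\tr\big(\sigma+u(\rho-\sigma)\big)_-\,,
\end{align}
where $\tr(\cdot)_-$ is the sum of the absolute values of the negative eigenvalues. This quantity does not increase under a partial trace.

\begin{prop}\label{prop:kappa}
The tetrahedral transformation has $\kappa\leq\log e-1<\frac12$.
\end{prop}

\begin{proof}
We write $\alpha_x$ and $\beta_x$ also for the corresponding projectors. The $\alpha_x$ span all $2\times2$ matrices, so $p^g=p$ forces the marginal of $g$ on $V$ to be $\pi$. For Hermitian $\omega$ on $V$ and $j=0,\ldots,\ell$, put
\begin{align}
\cN_j(\omega):=2\tr_{VM_{>j}}\big[(\omega\otimes1)|g\rangle\langle g|\big]\,.
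\end{align}
Then $\cN_{j-1}=\tr_{M_j}\circ\,\cN_j$. Since $g$ is maximally entangled with $V$, the operator $\cN_\ell(\omega)$ has the same nonzero eigenvalues as $\omega$. Furthermore,
\begin{align}
I(X\!:\!M_{\leq j})=\frac14\sum_xD\big(\cN_j(\alpha_x)\big\|\cN_j(\pi)\big)\,,\qquad I(Y\!:\!M_{\leq j})=\frac14\sum_xD\big(\cN_j(\beta_x)\big\|\cN_j(\pi)\big)\,.
\end{align}
The line $\omega_{x,u}=\pi+u(\alpha_x-\pi)$ passes through $\alpha_x$ at $u=1$ and through $\beta_x$ at $u=-1$. Both relative entropies are therefore integrals of the same function against different weights. Define
\begin{align}
\theta_x(u):=\sum_{j\text{ even}}\Big(\tr\cN_j(\omega_{x,u})_--\tr\cN_{j-1}(\omega_{x,u})_-\Big)\,.
\end{align}
The differences are non-negative for all $j$, and their sum over all $j$ is $\tr(\omega_{x,u})_-$. Hence $\theta_x(u)=0$ for $|u|\leq1$, and $0\leq\theta_x(u)\leq(|u|-1)/2$ otherwise. The chain rule and~\eqref{eq:frenkel} now give
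\begin{align}
\Delta(g)=\frac{\log e}{4}\sum_x\int_{|u|>1}\frac{\theta_x(u)}{u^2}\Big(\frac{1}{|1-u|}-\frac{1}{|1+u|}\Big)\mathrm{d}u\leq\log e\int_1^\infty\frac{\mathrm{d}u}{u^2(u+1)}=\log e-1\,,
\end{align}
where we dropped the range $u<-1$, on which the integrand is non-positive.
\end{proof}

For non-signalling protocols we use the following characterization~\cite[Theorem 1.5]{gbt}. A bipartite channel $\Lambda$ can be implemented exactly with non-signalling assistance, free feedback and $m$ forward bits if and only if $2^m\Omega-\Lambda$ is completely positive for some channel $\Omega$ that does not signal from Alice to Bob.

\begin{lemma}\label{lem:ns}
Let $W\in\cW_0$ and $L>0$ satisfy $L\|W\|^2\leq1$. If $2^m\geq L+1$, then $F_m^{\NS}(\psi\to\phi)\geq L\,|\langle\phi|W|\psi\rangle|^2$ for all pure states $\psi$ and $\phi$.
\end{lemma}

\begin{proof}
Complete each local contraction in $W$ to a channel. This gives a channel $\Omega_0$ that uses only communication from Bob to Alice and has $W$ as a Kraus operator. Fix an output state $\omega$ and define the channels
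\begin{align}
\Lambda(\cdot)=L\,W(\cdot)W^\dagger+\tr\big[(1-LW^\dagger W)(\cdot)\big]\,\omega\quad\text{and}\quad\Omega(\cdot)=\frac{L\,\Omega_0(\cdot)+\tr[\cdot]\,\omega}{L+1}\,.
\end{align}
Then $\Omega$ does not signal from Alice to Bob, and $(L+1)\Omega-\Lambda$ is completely positive. So $\Lambda$ can be implemented, and it achieves the stated fidelity.
\end{proof}

\begin{theorem}\label{thm:gap}
For the tetrahedral transformation, $F_m^{\NS}(\psi^{\otimes n}\to\phi^{\otimes n})=1$ whenever $m\geq n\log(3/2)+1$. On the other hand, there are constants $\eps\in(0,1)$ and $\delta>0$ such that, for all $n$ and $m$,
\begin{align}\label{eq:gap}
F_m^{\EA}\big(\psi^{\otimes n}\to\phi^{\otimes n}\big)\leq2^{(1-\eps)(m-n\log(3/2))-n\delta}\,.
\end{align}
In particular, the entanglement-assisted fidelity decays exponentially at every rate below $\log(3/2)+\delta$.
\end{theorem}

\begin{proof}
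The first claim follows from~\eqref{eq:tetra} and Lemma~\ref{lem:ns} with $W=W_*^{\otimes n}$ and $L=(3/2)^n$. For the second, Proposition~\ref{prop:kappa} allows us to take $\kappa'=\frac12$ in~\eqref{eq:converse}. This gives~\eqref{eq:gap} with $\delta=\eps\big(\log(3/2)-\frac12\big)>0$.
\end{proof}

\section{State Redistribution Inherits the Gap}\label{sec:qsr}

In state redistribution Bob's initial state is a marginal of his target state, which is not the case for a phase transformation. We bridge this difference with a superposition of partly transformed blocks, similar to the catalyst of Leung, Toner and Watrous~\cite{ltw}.

\begin{theorem}\label{thm:qsr}
For every $\eta>0$ there are a finite-dimensional pure state $\Psi_{RABC}$ and an integer rate $r$ such that redistributing $C$ from Alice to Bob with free feedback has
\begin{align}
E^{\NS}(r)\leq\eta\quad\text{and}\quad E^{\EA}(r)\geq1/\eta\,.
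\end{align}
\end{theorem}

\begin{proof}
Let $\psi\to\phi$ be the tetrahedral transformation, and fix integers $k\geq2$ and $b\geq1$. A \emph{block} consists of $b$ copies of its three systems. We speak of the reference part, the $A$-part and the $B$-part of a block. On $k$ blocks and two labels, define
\begin{align}
|\Psi\rangle=\frac{1}{\sqrt k}\sum_{j=1}^k|\Psi_j\rangle\,,\qquad|\Psi_j\rangle=|j\rangle|j\rangle\otimes\big(|\phi\rangle^{\otimes b}\big)^{\otimes j}\otimes\big(|\psi\rangle^{\otimes b}\big)^{\otimes(k-j)}\,.
\end{align}
The reference parts form $R$. Alice holds one label and all $A$-parts, and Bob holds the other label. Each party also has $k$ slots, each of the size of a $B$-part. In the branch $\Psi_j$, the $B$-part of block $i$ is in Alice's $i$th slot if $i<j$, in the register $C$ if $i=j$, and in Bob's $i$th slot if $i>j$. Unused slots are in a fixed pure state. We write $\Psi'$ and $\Psi_j'$ for the same vectors with $C$ held by Bob. The rate is $r=\lceil b\log(3/2)\rceil+1$.

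We first give a non-signalling protocol. Bob sends a copy of his label, and Alice projects it onto the value $j$ of her own. If $j<k$, Alice moves $C$ into her $j$th slot and the parties apply $W_*^{\otimes b}$ to block $j+1$. Bob then moves the $B$-part of that block into his output register $C$, and both increase their label by one. On $j=k$ we let the operator vanish. This defines $W\in\cW_0$ with $\|W\|^2\leq(2/3)^b$ and
\begin{align}
W|\Psi_j\rangle=(2/3)^{b/2}\,|\Psi'_{j+1}\rangle\quad\text{for }j<k\,.
\end{align}
Lemma~\ref{lem:ns} with $L=(3/2)^b$ gives $F_r^{\NS}(\Psi\to\Psi')\geq(1-1/k)^2$. Running this protocol on each copy, we obtain
\begin{align}\label{eq:ns-exp}
E^{\NS}(r)\leq-2\log(1-1/k)\,.
\end{align}

Now let $W\in\cW_{nr}$ act on $n$ copies. Its amplitude is $k^{-n}$ times a sum of $k^{2n}$ terms of the form
\begin{align}\label{eq:term}
\big\langle\Psi'_{j'_1}\otimes\cdots\otimes\Psi'_{j'_n}\big|W\big|\Psi_{j_1}\otimes\cdots\otimes\Psi_{j_n}\big\rangle\,.
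\end{align}
Fix one term. In a copy with labels $j$ and $j'$, single out block $j'$. In the target this block is in the state $\phi^{\otimes b}$ and Bob holds its $B$-part. In the source there are two cases. If $j'>j$, the block is in the state $\psi^{\otimes b}$ and Bob holds its $B$-part. If $j'\leq j$, it is in the state $\phi^{\otimes b}$ and Alice holds its $B$-part. The second situation is reached from the first by an operator in $\cW_0$, since Bob can transfer the $B$-part and Alice can apply the phases locally.

In both source and target, all remaining systems are in a fixed pure state in tensor product with the singled-out blocks. Give their reference parts to Alice, who leaves them untouched while $W$ acts. Preparing the former state and projecting onto the latter then needs only local contractions and transfers from Bob to Alice. Hence~\eqref{eq:term} equals $\langle\phi^{\otimes nb}|W'|\psi^{\otimes nb}\rangle$ for some $W'\in\cW_{nr}$. By~\eqref{eq:amplitude}, \eqref{eq:gap} and $r\leq b\log(3/2)+2$, we conclude that
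\begin{align}
F_{nr}^{\EA}\big(\Psi^{\otimes n}\to\Psi'^{\otimes n}\big)\leq k^{2n}\,F_{nr}^{\EA}\big(\psi^{\otimes nb}\to\phi^{\otimes nb}\big)\leq k^{2n}\,2^{2n-nb\delta}\,.
\end{align}
Thus $E^{\EA}(r)\geq b\delta-2-2\log k$. Choose $k$ so that the right-hand side of~\eqref{eq:ns-exp} is at most $\eta$, and then choose $b$ large enough.
\end{proof}

\section{Conclusion}

We have shown that shared entanglement, even with free feedback and unlimited interaction, can be asymptotically weaker than non-signalling assistance for recovering a quantum state (Theorem~\ref{thm:gap}). As a consequence, the exponent formula of~\cite{gbt} does not extend to entanglement-assisted state redistribution for general sources (Theorem~\ref{thm:qsr}). For phase transformations we also found the exact range of rates in which entanglement attains the bound obtained from guessing and the multiplicativity of the FoR (Theorem~\ref{thm:critical}).

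Our results leave the size of the rate gap open. The constant $\delta$ comes from a first-order expansion and we have not estimated it. The gap can be made arbitrarily large by taking tensor powers, but we do not know whether the \emph{ratio} of the two asymptotic costs is bounded over all pure state transformations. Our method would need control of $N(\eps)$ for $\eps$ close to one to decide this. The formula~\eqref{eq:kappa} involves a single copy of $V$ but arbitrarily many auxiliary systems, and we have no algorithm for evaluating it. Finally, the tetrahedral transformation relies on the promise $x\neq y$. Mutually unbiased ensembles define unitary gates with no such promise, and it would be interesting to know whether they can have $\kappa<\log d$.

\end{document}
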